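# A short proof of uniform in bandwidth rates for kernel regression estimators at a fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of a result of Dony and Einmahl: at a fixed point $t\in\mathbb R^d$, the centered kernel regression–type estimator is almost surely $O(\sqrt{\log\log n/(nh^d)})$, uniformly in the bandwidth $h$ and over a class of functions. The kernel is bounded and compactly supported, its dilations and the function class are pointwise measurable and of VC type, the design density is bounded near $t$, and the envelope is square integrable on the largest window. The range of bandwidths is $nh^d\ge c\log\log n$ if the envelope has a bounded conditional exponential moment near $t$, and $nh^d\ge c(\log n)^{2/(p-2)}$ if it has a bounded conditional moment of order $p>2$ there. Both cases follow from one bound on a Laplace transform, which we prove from scratch. No moment bound or concentration inequality for empirical processes is quoted.

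**Keywords.** Kernel estimators, nonparametric regression, uniform in bandwidth, iterated logarithm, empirical processes, chaining.

## 1 Introduction and statement of the results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. with values in $\mathbb R^d\times\mathbb R$. Fix $t\in\mathbb R^d$, and assume throughout that $X$ has a density which is bounded on a neighborhood $J$ of $t$. Given a kernel $K$ and a function $\varphi$ from a class $\mathcal F$, put

$$\varphi_{n,h}(t):=\frac1{nh^d}\sum_{i=1}^n\varphi(Y_i)K\Big(\frac{t-X_i}{h}\Big).$$

This is the numerator of the Nadaraya–Watson estimator of $\mathbb E[\varphi(Y)|X=t]$. For a constant $0<b_0<1$ and positive numbers $a_n\to0$, we study

$$\Delta_n:=\sup_{a_n\le h\le b_0}\ \sup_{\varphi\in\mathcal F}\frac{\sqrt{nh^d}\,|\varphi_{n,h}(t)-\mathbb E\varphi_{n,h}(t)|}{\sqrt{\log\log n}}.$$

Einmahl and Mason (2005) obtained rates that are uniform both in $h$ and in $t$ over a compact set. At a single point the rate improves and smaller bandwidths are allowed. This is the content of Theorems 1 and 2 of the note of Dony (n.d.), treated in detail in Dony (2008) and Dony and Einmahl (2009). Our purpose is to give a simpler proof of these two theorems.

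A class $\mathcal G$ of measurable functions is *pointwise measurable* if it has a countable subclass such that every member of $\mathcal G$ is the pointwise limit of a sequence from that subclass. Let $G\ge\sup_{g\in\mathcal G}|g|$ be a finite measurable envelope. The class is of *VC type*, with characteristics $A\ge1$ and $\nu>0$, if for every finitely supported measure $Q$ and every $0<\delta<1$ it is covered by at most $A\delta^{-\nu}$ closed $L_2(Q)$–balls of radius $\delta\|G\|_{L_2(Q)}$ with centers in $\mathcal G$. This includes all VC subgraph classes (van der Vaart and Wellner (1996), Theorem 2.6.7).

Writing $B(h):=t+[-h/2,h/2]^d$, we assume that

- (F.i) $\mathcal F$ is pointwise measurable,
- (F.ii) $\mathcal F$ has an envelope $F$ with $\mathbb E[F^2(Y);X\in B(b_0)]<\infty$,
- (F.iii) $\mathcal F$ is of VC type for this envelope,

and, for the kernel, that

- (K.i) $K$ is bounded and measurable,
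- (K.ii) $K$ vanishes outside $[-1/2,1/2]^d$,
- (K.VC) the functions $x\mapsto K((t-x)/h)$, $0<h\le b_0$, belong to a pointwise measurable class $\mathcal K$ of VC type with a constant envelope.

The first result concerns exponential moments.

**Theorem 1.** *Under the assumptions above, suppose that for some $s>0$,*

$$\text{(F.e)}\qquad \sup_{x\in J}\mathbb E[e^{sF(Y)}|X=x]<\infty .$$

*If $na_n^d\ge c\log\log n$ for some $c>0$ and all large $n$, then $\limsup_n\Delta_n$ is almost surely bounded by a finite constant.*

With fewer moments, the range of bandwidths is narrower.

**Theorem 2.** *Under the assumptions preceding Theorem 1, suppose that for some $p>2$,*

$$\text{(F.p)}\qquad \sup_{x\in J}\mathbb E[F^p(Y)|X=x]<\infty .$$

*If $na_n^d\ge c(\log n)^{2/(p-2)}$ for some $c>0$ and all large $n$, then $\limsup_n\Delta_n$ is almost surely bounded by a finite constant.*

The rate and the ranges are those of Dony's note, and its monotonicity conditions on $a_n$ are not needed. We have made explicit three hypotheses that the note does not spell out. Section 4 shows that the statements become false if any one of them is omitted.

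1. Condition (K.VC). It follows from the standard kernel conditions of Einmahl and Mason (2005).
2. The exponential moment in (F.e) is conditional on $X$, like the moment in (F.p).
3. The integrability in (F.ii). It is automatic if $B(b_0)\subset J$ or if $\mathbb EF^2(Y)<\infty$.

The earlier approach bounds the expected supremum of an empirical process, for which Dony and Einmahl (2009) develop a general moment inequality, and then applies deviation inequalities around that expectation. The inequalities suited to the two cases are of Bernstein type (Yurinskii (1976)) and of Fuk–Nagaev type (Einmahl and Li (2008), building on Klein and Rio (2005)). Portier (2026) has an elementary uniform in bandwidth argument for density estimators, but it concerns bounded functions and gives $\log n$ in place of $\log\log n$.

We bypass both stages by estimating the Laplace transform of the supremum directly in terms of the envelope. This suffices at a fixed point, because the envelope on a window of side $h$ has second moment $O(h^d)$. The only tools are the inequalities of Jensen, Hölder, Markov and Doob, and the Borel–Cantelli lemma. The two theorems then differ only in the choice of a truncation level.

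The individual devices are classical. Symmetrization followed by chaining against the envelope is as in Pollard (1990). Splitting a Rademacher sum into an $\ell_1$ part and an $\ell_2$ part is familiar from Montgomery-Smith (1990). The dyadic blocks in $n$ and $h$ are those of Einmahl and Mason (2005) and Dony, and the truncation levels in Cases 2 and 3 below follow Fuk and Nagaev (1971) and de Acosta (1983).

## 2 A maximal inequality in terms of the envelope

In this section $\mathcal G$ is a pointwise measurable class of VC type, with envelope $G$ and characteristics $A,\nu$. We write $\|\cdot\|_{\mathcal G}$ for the supremum of the absolute value over $g\in\mathcal G$, and set $C_0:=2A^216^\nu$.

For a measurable function $w\ge0$, the class $w\mathcal G$ is again pointwise measurable and of VC type, with envelope $wG$ and the *same* characteristics. To see this, replace $Q$ by $w^2Q$ in the definition.

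**Lemma.** *Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent symmetric signs, let $z_1,\ldots,z_n$ be fixed points, and put $G_i:=G(z_i)$. Then*

$$\mathbb E\exp\Big\|\sum_{i=1}^n\varepsilon_ig(z_i)\Big\|_{\mathcal G}\le C_0\prod_{i=1}^n\big(1+5G_i^2e^{G_i}\big).$$

*Proof.* Let $I:=\{i:G_i\le1/5\}$, $\sigma^2:=\sum_{i\in I}G_i^2$ and $T:=\{(g(z_i))_{i\in I}:g\in\mathcal G\}$. For $l\ge1$, the set $T$ has a Euclidean $2^{-l}\sigma$–net $T_l$ with at most $A2^{l\nu}$ points, and $T_0:=\{0\}$ is a $\sigma$–net.

Let $D_l$ be the set of vectors in $T_l-T_{l-1}$ of length at most $3\cdot2^{-l}\sigma$, and put $M_l:=\max_{\theta\in D_l}|\sum_{i\in I}\varepsilon_i\theta_i|$. Telescoping along nearest points in the nets writes each element of $T$ as $\sum_{l\ge1}\theta^{(l)}$ with $\theta^{(l)}\in D_l$. Hence

$$\Big\|\sum_{i=1}^n\varepsilon_ig(z_i)\Big\|_{\mathcal G}\le\sum_{l\ge1}M_l+\sum_{i\notin I}G_i .$$

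Bounding a maximum by a sum and using $\cosh a\le e^{a^2/2}$, we get $\mathbb Ee^{2^lM_l}\le2A^24^{l\nu}e^{9\sigma^2/2}$. Hölder's inequality with exponents $2^l$, together with monotone convergence, gives

$$\mathbb E\exp\sum_{l\ge1}M_l\le\prod_{l\ge1}\big(2A^24^{l\nu}e^{9\sigma^2/2}\big)^{2^{-l}}\le C_0e^{5\sigma^2}.$$

By the choice of $I$, the expectation in the lemma is therefore at most $C_0\prod_i\exp(\min\{5G_i^2,G_i\})$. It remains to apply $e^a\le1+ae^a$ to each factor. ∎

Now let $Z,Z_1,Z_2,\ldots$ be i.i.d. and put $S_m(g):=\sum_{i\le m}(g(Z_i)-\mathbb Eg(Z))$. Inside expectations we abbreviate $G(Z)$ to $G$.

**Proposition.** *If $\mathbb EG<\infty$, then for all $v>0$ and $0<u\le\infty$,*

$$\mathbb P\Big\{\max_{m\le n}\|S_m\|_{\mathcal G}>3v\Big\}\le C_0\exp\big(-v+5n\,\mathbb E[G^2e^G;G\le u]\big)+\frac{2n}{v}\,\mathbb E[G;G>u].\tag{1}$$

*Proof.* We may assume that the right side is finite. By dominated convergence, all suprema can be taken over a countable subclass. Put $\mathcal G':=1_{\{G\le u\}}\mathcal G$ and $\mathcal G'':=1_{\{G>u\}}\mathcal G$.

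Take an independent copy $(Z_i')$ of $(Z_i)$, and independent signs $(\varepsilon_i)$. Jensen's inequality and symmetry, then convexity, and then the Lemma applied conditionally on $(Z_i)$ yield

$$\begin{aligned}\mathbb E\exp\big(\tfrac12\|S_n\|_{\mathcal G'}\big)&\le\mathbb E\exp\Big(\tfrac12\Big\|\sum_{i\le n}\varepsilon_i(g(Z_i)-g(Z_i'))\Big\|_{\mathcal G'}\Big)\\&\le\mathbb E\exp\Big\|\sum_{i\le n}\varepsilon_ig(Z_i)\Big\|_{\mathcal G'}\le C_0\big(1+5\,\mathbb E[G^2e^G;G\le u]\big)^n.\end{aligned}$$

The process $\exp(\frac12\|S_m\|_{\mathcal G'})$ is a submartingale, being a supremum of convex functions of martingales. By Doob's inequality, $\mathbb P\{\max_{m\le n}\|S_m\|_{\mathcal G'}>2v\}$ is at most the first term on the right of (1).

For the remaining part,

$$\max_{m\le n}\|S_m\|_{\mathcal G''}\le\sum_{i\le n}G(Z_i)1_{\{G(Z_i)>u\}}+n\,\mathbb E[G;G>u].$$

By Markov's inequality, the probability that this exceeds $v$ is at most the second term. ∎

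## 3 Proof of Theorems 1 and 2

We take $Z_i=(X_i,Y_i)$. The letter $C$ denotes finite constants that do not depend on the indices $k,j$ below.

**The function class.** After rescaling $K$, we may assume that $\mathcal K$ has envelope $1$. The class

$$\mathcal H:=\{(x,y)\mapsto\kappa(x)\varphi(y):\kappa\in\mathcal K,\ \varphi\in\mathcal F\}$$

is pointwise measurable and of VC type with envelope $F(y)$. Indeed, $|\kappa\varphi-\kappa'\varphi'|\le|\varphi-\varphi'|+F|\kappa-\kappa'|$. So a cover of $\mathcal H$ at level $\delta$ for $Q$ is obtained from covers at level $\delta/2$ of $\mathcal F$ for the $y$–marginal of $Q$, and of $\mathcal K$ for the $x$–marginal of $F^2Q$.

**Blocks.** Let $r_k:=\log k$ for Theorem 1 and $r_k:=k^{2/(p-2)}$ for Theorem 2. For $j\ge0$ put $h_j:=2^{-j/d}b_0$ and $B_j:=B(h_j)$. If $2^{k-1}<n\le2^k$ and $h_{j+1}<h\le h_j$, then

$$\tfrac14b_0^d\,2^{k-j}\le nh^d\le2^{k-j}.\tag{2}$$

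If moreover $h\ge a_n$ and $n$ is large, then

$$2^{k-j}\ge c_1r_k,\tag{3}$$

where $c_1>0$ depends only on $c$ (and on $p$, in Theorem 2). Choose $k_0\ge3$ so that $c_1r_k>1$ for $k\ge k_0$. From now on we consider only pairs $(k,j)$ with $k\ge k_0$ that satisfy (3). They have $0\le j<k$. For such a pair, set

$$L:=\log k,\qquad\lambda:=\sqrt{2^{j-k}L},\qquad\mathcal G:=\lambda1_{B_j}(x)\,\mathcal H,\qquad W_{k,j}:=\max_{m\le2^k}\|S_m\|_{\mathcal G}.$$

The class $\mathcal G$ has envelope $G=\lambda1_{B_j}(x)F(y)$, and its constant $C_0$ does not depend on $(k,j)$.

For $n,h$ in the block, (K.ii) gives $\lambda nh^d|\varphi_{n,h}(t)-\mathbb E\varphi_{n,h}(t)|\le W_{k,j}$. By (2),

$$\sqrt{nh^d}\,|\varphi_{n,h}(t)-\mathbb E\varphi_{n,h}(t)|\le2b_0^{-d/2}\,W_{k,j}/\sqrt L .$$

Since $L\sim\log\log n$, it suffices to show that almost surely $W_{k,j}\le CL$ for all but finitely many pairs.

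We shall choose levels $u=u_{k,j}$ such that, for some constant $C_1$,

$$V_{k,j}:=2^k\,\mathbb E[G^2e^G;G\le u]\le C_1L,\tag{4}$$

$$\sum_{k,j}R_{k,j}<\infty,\qquad\text{where } R_{k,j}:=2^kL^{-1}\,\mathbb E[G;G>u].\tag{5}$$

Then (1) with $v=(5C_1+3)L$ gives

$$\mathbb P\{W_{k,j}>3v\}\le C_0k^{-3}+R_{k,j}.$$

This is summable over all pairs because $j<k$, and the Borel–Cantelli lemma completes the proof.

To choose the levels, note that the boundedness of the density on $J$ gives

$$2^k\,\mathbb P\{X\in B_j\}\le C2^{k-j}=CL\lambda^{-2}\qquad\text{whenever }B_j\subset J.\tag{6}$$

**Case 1: $B_j\subset J$, in Theorem 1.** Take $u=\infty$, so that $R_{k,j}=0$. By (3), $\lambda\le c_1^{-1/2}$. Dividing $\mathcal F$ and $F$ by a constant at the outset, we may assume that (F.e) holds with $s=2c_1^{-1/2}$. Then

$$G^2e^G\le\lambda^2F^2e^{sF/2}1_{B_j}\le C\lambda^2e^{sF}1_{B_j},$$

and (4) follows from (F.e) and (6).

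**Case 2: $B_j\subset J$, in Theorem 2.** Take $u=L/2$. By (F.p) and (6), we have $2^k\mathbb EG^2\le CL$ and $2^k\mathbb EG^p\le CL\lambda^{p-2}$. For fixed $k$, the numbers $\lambda^{p-2}$ increase geometrically in $j$, and by (3) they are at most $CL^{(p-2)/2}/k$. Summing over the indices $j$ of this case,

$$\sum_j2^k\,\mathbb EG^p\le CL^{p/2}/k.\tag{7}$$

On $\{G\le u\}$ we have $G^2e^G\le eG^2+\sqrt k\,G^p$. Hence $V_{k,j}\le CL+CL^{p/2}/\sqrt k\le CL$, which is (4). Also $\mathbb E[G;G>u]\le u^{1-p}\mathbb EG^p$, so (7) gives

$$\sum_jR_{k,j}\le\frac{C}{k(\log k)^{p/2}}.\tag{8}$$

This is summable in $k$ because $p>2$.

If $B(b_0)\subset J$, the proof is finished. Otherwise finitely many values of $j$ remain.

**Case 3: $B_j\not\subset J$, in either theorem.** Fix such a $j$ and take $u=1$. By (F.ii), $\mu:=2^j\,\mathbb E[F^2(Y);X\in B_j]$ is finite, and $V_{k,j}\le e\mu L$. Since $2^k/L=2^j\lambda^{-2}$,

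$$R_{k,j}=2^j\,\mathbb E\big[\lambda^{-1}F(Y);\ \lambda^{-1}<F(Y),\ X\in B_j\big].$$

When $k\ge3$ increases by one, $\lambda^{-1}$ is multiplied by $\sqrt{2\log k/\log(k+1)}\ge5/4$. The values of $\lambda^{-1}$ below $F(Y)$ therefore add up to at most $5F(Y)$, and $\sum_kR_{k,j}\le5\mu$.

This establishes (4) and (5), and with them both theorems. ∎

**Remark.** The same proof gives Theorem 2 on the larger range $na_n^d\ge c(\log n)^{2/(p-2)}(\log\log n)^{-\gamma}$, for any $0<\gamma<1$. With $r_k=k^{2/(p-2)}L^{-\gamma}$, the bound (7) gains a factor $L^{\gamma(p-2)/2}$. This does not affect (4), and the exponent $p/2$ in (8) becomes $1+(1-\gamma)(p-2)/2>1$.

## 4 Discussion of the assumptions

We show that none of the three hypotheses listed after Theorem 2 can be omitted. In each example $d=1$, $t=0$, $b_0=1/2$, and $X$ is uniform on $[-1/2,1/2]$. In the last two, $K=1_{[-1/2,1/2]}$.

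**The condition on the dilations of $K$.** Let $\mathcal F=\{1\}$ and $K=1_U/\alpha$, where $U$ is a dense open subset of $(-1/2,1/2)$ of Lebesgue measure $\alpha<1$. Then $\int K=1$ and $\mathbb E\varphi_{n,h}(0)=1$. Almost surely, for each $i$, the set of $h\in(1/4,1/2)$ such that $-X_i/h\in U$ or $|X_i|>h/2$ is open and dense. Hence some $h=h(n)$ lies in all these sets for $i\le n$. For this bandwidth, the Glivenko–Cantelli theorem gives

$$\varphi_{n,h}(0)=\frac{\#\{i\le n:|X_i|\le h/2\}}{\alpha nh}\longrightarrow\frac1\alpha>1 .$$

Thus $\Delta_n\to\infty$ almost surely.

**Conditioning in (F.e).** Let $Y=\log(1/|X|)$, let $\mathcal F$ consist of the identity, and let $F(y)=|y|$. Then $\mathbb Ee^{F(Y)/2}<\infty$. By the Cauchy–Schwarz inequality, $\operatorname{Var}(Y1_{\{|X|\le h/2\}})\ge(1-h)h\log^2(2/h)$. The Hartman–Wintner law of the iterated logarithm, applied for a fixed $h$, gives $\limsup_n\Delta_n\ge\sqrt{2(1-h)}\log(2/h)$ almost surely. This bound tends to infinity as $h\to0$.

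**Integrability of the envelope outside $J$.** Let $J=[-1/8,1/8]$. Put $Y=0$ if $X\in J$, and otherwise let $\mathbb P\{Y=m|X\}=2^{-m}$, $m\ge1$. The functions $4^m1_{\{m\}}$, $m\ge1$, are each bounded and have disjoint supports, so they form a countable VC subgraph class. Their supremum vanishes at $0$, so (F.e) and (F.p) hold. However, for $\varphi=4^m1_{\{m\}}$ with $m>\max_{i\le n}Y_i$, we have $\varphi_{n,1/2}(0)=0$, while the centering term equals $2^{m-1}$. Hence $\Delta_n=\infty$ for all large $n$.

## References

de Acosta, A. (1983): A new proof of the Hartman–Wintner law of the iterated logarithm. *Ann. Probab. 11*, 270–276.

Dony, J. (n.d.): Uniform in bandwidth consistency of kernel regression estimators at a fixed point. Research note, Vrije Universiteit Brussel.

Dony, J. (2008): *Nonparametric regression estimation: An empirical process approach to the uniform in bandwidth consistency of kernel estimators and conditional U–statistics.* Ph.D. Thesis, Vrije Universiteit Brussel.

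Dony, J. and Einmahl, U. (2009): Uniform in bandwidth consistency of kernel regression estimators at a fixed point. *High Dimensional Probability V, IMS Collect. 5*, 308–325.

Einmahl, U. and Li, D. (2008): Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc. 360*, 6677–6693.

Einmahl, U. and Mason, D. M. (2005): Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Stat. 33*, 1380–1403.

Fuk, D. Kh. and Nagaev, S. V. (1971): Probability inequalities for sums of independent random variables. *Theory Probab. Appl. 16*, 643–660.

Klein, T. and Rio, E. (2005): Concentration around the mean for maxima of empirical processes. *Ann. Probab. 33*, 1060–1077.

Montgomery-Smith, S. J. (1990): The distribution of Rademacher sums. *Proc. Amer. Math. Soc. 109*, 517–522.

Pollard, D. (1990): *Empirical Processes: Theory and Applications.* NSF–CBMS Regional Conference Series in Probability and Statistics 2, IMS, Hayward.

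Portier, F. (2026): A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

van der Vaart, A. W. and Wellner, J. A. (1996): *Weak Convergence and Empirical Processes.* Springer, New York.

Yurinskii, V. V. (1976): Exponential inequalities for sums of random vectors. *J. Multivariate Anal. 6*, 473–499.
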